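# INFORMATION IN THE OBSERVED COVARIATES AND THE BAYES ESTIMATOR OF VOLATILITY IN ONE-FACTOR ITÔ MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The process $dY_t=b_t\,dt+\sqrt\theta\,\sigma_t\,dW_t$ is observed on $[0,1]$ with mesh $1/n$, together with $\sigma>0$ and possibly further covariates. The drift, $\sigma$ and the covariates are unknown Itô processes driven by the same $W$, with coefficients of the same kind and subject to moment conditions. The usual estimators of $\theta$ have asymptotic variance $2\theta^2$. We construct one-step and quasi-Bayes estimators with asymptotic conditional variance $2\theta^2/\int_0^1\nu_{N_t}dt$. Here $N_t$ measures how many iterated integrals of $W$ the data reveal at time $t$, and $1=\nu_2<2=\nu_3<\nu_4\le\nu_5\le\dots$ are universal constants tending to infinity. Each $\nu_m$ is best possible, in the local minimax sense, for the class of models with $N_t\equiv m$. If only $Y$ and $\sigma$ are observed, the variance is halved whenever an explicit combination of their coefficients is nonzero almost everywhere.

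*2020 Mathematics Subject Classification.* 60F05, 60H10, 62F12, 62F15, 62M05.

*Key words and phrases.* Itô process, volatility, semiparametric efficiency, hypoellipticity, iterated integrals, Bernstein-von Mises theorem, Bayes estimator.

## 1. Introduction and Preliminaries

Genon-Catalot and Jacod [8] estimated a parameter in the diffusion coefficient from discrete observations on a fixed interval, and Gobet [11] obtained the matching lower bound for elliptic diffusions. For a scale parameter $\theta$ the optimal asymptotic variance is $2\theta^2$. Clément, Delattre and Gloter [3] proved the corresponding bound for integrated volatility.

Degenerate diffusions can carry more information. Gloter and Gobet [9] showed that local means of a diffusion are as informative as its values. Fukasawa and Ogihara [7] showed that the two together are twice as informative, and Gloter and Yoshida [10] constructed estimators with reduced variance in the ergodic case. Iguchi, Beskos and Graham [13] treated longer chains of integrals. In these papers the form of the dynamics is known and the local approximation is Gaussian. Féron, Gruet and Hoffmann [4] studied semiparametric efficiency in a two-factor model whose loadings have a prescribed form.

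Bishwal [1] studied posterior asymptotics for the model
$$dY_t=b_t\,dt+\sqrt\theta\,\sigma_t\,dW_t,\qquad t\in[0,1],\tag{1.1}$$
with $Y$ and $\sigma$ recorded at $t_i=i/n$. The quasi maximum likelihood estimator
$$\widehat\theta_n=\sum_{i=1}^n(Y_{t_i}-Y_{t_{i-1}})^2/\sigma^2_{t_{i-1}}$$
and the associated Bayes estimators have asymptotic variance $2\theta^2$, and are described there as efficient. In [1] the processes $b$, $\sigma$ and their coefficients are unspecified, but all are driven by the Brownian motion that drives $Y$. We ask whether the recorded values of $\sigma$, or of any other such process, contain information about $\theta$ although their dynamics are unknown, and if so how much.

We first describe the model. Let $W$ be a Brownian motion on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),P)$. Let $\mathcal A$ be the largest class of continuous adapted processes $U$ such that $\sup_{t\le1}\|U_t\|_p<\infty$ for all $p<\infty$ and
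$$dU_t=U^{[0]}_tdt+U^{[1]}_tdW_t,\qquad U^{[0]},U^{[1]}\in\mathcal A .$$
This class is an algebra by Itô's formula. We write $U^{[0,1]}=(U^{[0]})^{[1]}$, and so on. The data are $(Y_{t_i},\sigma_{t_i},Z_{t_i})$, $0\le i\le n$, where $Z$ is a possibly empty vector of further covariates. We assume $\theta>0$ and:

(A1) $Y$, $\sigma$ and the components of $Z$ belong to $\mathcal A$.

(A2) $\sigma>0$ and $\sup_t\|1/\sigma_t\|_p<\infty$ for all $p<\infty$.

Condition (A1) requires more levels of coefficients than [1], but no Malliavin differentiability.

For a word $\alpha$ in the letters $0,1$, the *weight* $|\alpha|$ counts each $1$ once and each $0$ twice. Let $D_m$ be the number of words with $1\le|\alpha|\le m$. Define the Stratonovich coefficients of $U\in\mathcal A$ by
$$U^1=U^{[1]},\qquad U^0=U^{[0]}-\tfrac12U^{[1,1]},\qquad U^{l\alpha}=(U^\alpha)^l .$$
Fix an integer $N\ge2$. Let $V_t$ be the row vector of nonconstant monomials of degree at most $N$ in $(t,Y_t,\sigma_t,Z_t)$. Let $M^m_t$ be the matrix with rows $V^\alpha_t$, $1\le|\alpha|\le m$. The *depth* of the data at time $t$ is
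$$N_t=\max\{m\le N:\ \operatorname{rank}M^m_t=D_m\}.\tag{1.2}$$
The monomials $t,Y,Y^2$ show that $N_t\ge2$. The depth is random and is not known to the statistician.

In Section 2 we define the constants $\nu_m$ and prove that the variance $2\theta^2/\nu_N$ cannot be improved over the class of models with $N_t\equiv N$. In Section 3 we construct estimators with conditional variance $2\theta^2/\int_0^1\nu_{N_t}dt$ in every model satisfying (A1) and (A2). In Section 4 we specialize to the data of [1], where the estimator and the variance are explicit. Thus the doubling of information in [7] needs no knowledge of the dynamics, and it is the first of an unbounded sequence of gains. From depth four on, the local experiments are not Gaussian.

The proofs use several known ideas: approximation by a free nilpotent group (Rothschild and Stein [19]), detection of rank through determinants of increments (Jacod and Podolskij [14]), cancellation of odd terms in functionals of increments (Jacod and Protter [15]), and one-step estimation with an efficient score [20]. The main new step is Theorem 3.1, which reconstructs the iterated integrals between observation times by linear regressions.

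Let $w$ be a standard Brownian motion, and put $w^0_u=u$, $w^1_u=w_u$. Define $S^\emptyset=1$ and $S^{\alpha l}_u=\int_0^uS^\alpha\circ dw^l$. Under $w\to-w$, the integral $S^\alpha$ is multiplied by $(-1)^{|\alpha|}$. Let $\mathcal S_m$ be the linear span of the processes $S^\alpha$, $1\le|\alpha|\le m$. We use Chen's identity
$$S^\alpha_u=\sum_{\alpha=\gamma\gamma'}S^\gamma_vS^{\gamma'}_{v,u},$$
where $S^{\gamma'}_{v,u}$ is the iterated integral over $[v,u]$. We also use the following consequence of the shuffle identity (see [6]):
$$U\in\mathcal S_p,\ U'\in\mathcal S_q\quad\Longrightarrow\quad UU'\in\mathcal S_{p+q},\quad \int_0^\cdot U\circ dU'\in\mathcal S_{p+q}.\tag{1.3}$$

Put $h=1/n$ and $\epsilon=\sqrt h$.

**Lemma 1.1.** *Let $U\in\mathcal A$ and $w_u=\epsilon^{-1}(W_{s+uh}-W_s)$. For all $m$ and $p$, uniformly in $0\le s\le s+uh\le1$,*
$$\Big\|U_{s+uh}-U_s-\sum_{1\le|\alpha|\le m}\epsilon^{|\alpha|}U^\alpha_sS^\alpha_u\Big\|_p\le C(uh)^{(m+1)/2}.$$

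*Proof.* This is the Stratonovich-Taylor formula [17, Chapter 5]. The remainder is a finite sum of iterated integrals of elements of $\mathcal A$ along words of weight at least $m+1$. Convert these to Itô form and apply Burkholder's inequality. □

In particular $\widehat\theta_n-\theta=O_P(n^{-1/2})$.

For a process $U$ on $[0,k]$, put $\nabla_iU=U_i-U_{i-1}$ and $\nabla U=(\nabla_iU)_{i\le k}$. Let $\xi=\nabla w$, and let $\mathbf S_m$ be the $k\times D_m$ matrix with columns $\nabla S^\alpha$, $1\le|\alpha|\le m$. For a matrix $A$, write $\operatorname{vol}A=\det(A^\top A)^{1/2}$ and let $\Pi(A)$ be the orthogonal projection on its column space. Put $\Pi_m=\Pi(\mathbf S_m)$.

**Lemma 1.2.** *(a) Almost surely, the functions $S^\alpha$, $0\le|\alpha|\le m$, are linearly independent on $[0,1]$.*

*(b) For every $p$ there is $k(p)$ such that $\sup_{k\ge k(p)}\|1/\operatorname{vol}\mathbf S_m\|_p<\infty$.*

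*Proof.* (a) We use induction on $m$, working on the event where all dyadic quadratic covariations of the $S^\alpha$ converge to their brackets. Suppose $\sum c_\alpha S^\alpha\equiv0$, where $c$ may depend on the path. Its quadratic variation $\int_0^1(\sum c_{\gamma1}S^\gamma)^2du$ vanishes, so every $c_{\gamma1}$ is zero. Differentiation then gives $c_{\gamma0}=0$, and finally $c_\emptyset=0$.

(b) By (a) and scaling, there is $k_0$ for which $(\operatorname{vol}\mathbf S_m)^2$ is a nonzero element of a finite sum of Wiener chaoses. For such an element $G$ of order $q$, the Carbery-Wright inequality [2] gives $P(|G|\le t\|G\|_2)\le Cq\,t^{1/q}$.

For $k\ge Lk_0$, divide the first $Lk_0$ rows of $\mathbf S_m$ into $L$ consecutive groups. By Chen's identity, each group is the matrix built from the restarted Brownian motion, multiplied by a triangular matrix with unit diagonal. The volumes of the groups are therefore independent and identically distributed, and $\operatorname{vol}\mathbf S_m$ is at least their maximum. Hence $P(\operatorname{vol}\mathbf S_m\le t)\le C^Lt^{2L/q}$. Take $L$ large. □

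**Lemma 1.3.** *Let $A$ have full column rank and smallest singular value $s$. Let $\Pi'_A$ be the derivative of $\Pi$ at $A$. For every $R$, with an absolute constant $C$,*
$$\|\Pi'_A[R]\|\le C\|R\|/s,\qquad\|\Pi(A+R)-\Pi(A)-\Pi'_A[R]\|\le C\|R\|^2/s^2 .$$

*Proof.* Right multiplication by $(A^\top A)^{-1/2}$ reduces the claim to the case $A^\top A=I$. For $\|R\|\le1/2$, apply Taylor's formula to $B\mapsto B(B^\top B)^{-1}B^\top$. For $\|R\|>1/2$, use $\|\Pi\|\le1$. □

## 2. Information Bound for the Volatility Parameter

Fix $m\ge2$. Let $\mathbb T$ be the algebra of noncommutative polynomials in $e_0,e_1$, with the words of weight greater than $m$ set to zero. The Lie algebra generated by $e_0,e_1$ splits by weight as $\mathfrak g_1\oplus\dots\oplus\mathfrak g_m$, where
$$\mathfrak g_1=\mathbb Re_1,\quad\mathfrak g_2=\mathbb Re_0,\quad\mathfrak g_3=\mathbb R[e_0,e_1],\quad\mathfrak g_4=\mathbb R[e_1,[e_1,e_0]].$$
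Put $\mathfrak h=\mathfrak g_3\oplus\dots\oplus\mathfrak g_m$. A superscript $(r)$ denotes the component of weight $r$.

The signature $S_u=\sum S^\alpha_ue_\alpha$ solves $dS=S\circ(e_0du+e_1dw)$. By Chen's theorem [6], the variables
$$X_i=\log(S_{i-1}^{-1}S_i)$$
take values in the affine space $\mathcal X=e_0+\mathbb Re_1+\mathfrak h$. They are independent copies of $X=X_1$.

For $a>0$ and $\beta=(\beta_0,\beta_1)\in\mathfrak h^2$, let $\Phi_{a,\beta}$ be the automorphism of $\mathbb T$ given by
$$e_0\mapsto e_0+\beta_0,\qquad e_1\mapsto ae_1+\beta_1 .$$
These maps form a group that acts affinely on $\mathcal X$. We shall see that $\beta$ accounts for the whole cost of not knowing the dynamics.

**Lemma 2.1.** *The family of laws of $\Phi_{\sqrt\theta,\beta}X$ is differentiable in quadratic mean.*

*Proof.* The process $\widetilde S_u=e^{-ue_0}S_u$ solves the autonomous equation
$$d\widetilde S=(\widetilde Se_0-e_0\widetilde S)\,du+\widetilde Se_1\circ dw$$
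on $\exp(\mathbb Re_1+\mathfrak h)$. The parabolic Hörmander condition holds because the ideal generated by $e_1$ is $\mathbb Re_1+\mathfrak h$. In exponential coordinates the vector fields are polynomial. The flow, its derivatives and its inverse Jacobian are polynomials in iterated integrals, so they have all moments. Under these conditions the inverse Malliavin matrix has all moments (Hairer [12, Section 4]). The same holds for $X$, which is the image of $\log\widetilde S_1$ under a polynomial map with polynomial inverse.

Thus $X$ has a smooth density $p$. For each affine vector field $v$, Malliavin integration by parts gives $H\in L^2$ with $-\operatorname{div}(vp)=p\,E[H\mid X=\cdot\,]$. All scores at the identity are therefore square integrable. By the group structure, the information matrix is finite and continuous in the parameter. Continuously differentiable densities with continuous information are differentiable in quadratic mean [18, Theorem 12.2.2]. □

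Let $\ell$ and $\mathbf s$ be the scores for $\theta$ and $\beta$ at $(1,0)$. If $\psi$ has locally bounded second moment in this family, the derivatives of $E\psi(\Phi_{\sqrt\theta,\beta}X)$ at $(1,0)$ are $E[\psi\ell]$ and $E[\psi\mathbf s]$. Let $\ell^*_m$ be the residual of $\ell$ after orthogonal projection on the components of $\mathbf s$, and define
$$\nu_m=2E[\ell^*_m(X)^2].\tag{2.1}$$

The reflection $w\to-w$ preserves the law of $X$. It conjugates $\Phi_{a,\beta}$ to $\Phi_{a,\beta'}$, with $\beta'$ linear in $\beta$. It therefore preserves $\ell$ and the span of $\mathbf s$, so $\ell^*_m(X)$ is an even functional of $w$.

Let $\eta_i=\int_{i-1}^iw_u\,du-\frac12(w_{i-1}+w_i)$. These variables are independent $\mathcal N(0,1/12)$, they are independent of $\xi$, and $X^{(3)}_i=-\eta_i[e_0,e_1]$.

**Proposition 2.2.** *We have $\ell^*_2=\frac12(\xi_1^2-1)$ and $\ell^*_3=\frac12(\xi_1^2+12\eta_1^2-2)$. Moreover,*
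$$\nu_2=1,\qquad\nu_3=2,\qquad\nu_4>2,\qquad\nu_{m+1}\ge\nu_m\ge\lfloor(m+1)/2\rfloor .$$

*Proof.* If $E[\psi\mathbf s]=0$, then $\|\ell^*_m\|_2\ge E[\psi\ell]/\|\psi\|_2$. Truncation maps the family at level $m+1$ to the family at level $m$. We may therefore take $\psi=\ell^*_m$ at level $m+1$, which gives $\nu_{m+1}\ge\nu_m$.

Let $q=\lfloor(m+1)/2\rfloor$. Modulo words containing $e_1$ at least twice,
$$X=e_0+\sum_{j<q}\zeta_j\operatorname{ad}^j_{e_0}e_1 .$$
The vector $\zeta$ is linear in $w$, hence centered Gaussian. Its covariance $\Sigma$ is invertible because $X$ has a density. The map $\Phi_{a,\beta}$ sends $\zeta$ to $a\zeta+B\zeta+c$, where $B$ and $c$ are linear in $\beta$ and $B$ is strictly triangular. Put $\psi=\frac12(\zeta^\top\Sigma^{-1}\zeta-q)$. The derivative of its expectation in the direction $\beta$ is $\operatorname{tr}B=0$, while $E[\psi\ell]=E\psi^2=q/2$. Hence $\nu_m\ge q$. For $m\le3$, $\zeta$ determines $X$, so $\ell=\psi=\ell_m^*$.

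Now let $m=4$. Then $X$ is equivalent to $(\xi_1,\eta_1,Q)$, where $Q=\int_0^1w^2du$. As in [5], write
$$w_u=\xi_1u+6\eta_1u(1-u)+r_u .$$
The Gaussian process $r$ is independent of $(\xi_1,\eta_1)$, has integral zero, and is invariant in law under $u\to1-u$. Under scale $\theta$, the conditional mean and variance of $Q$ given $(\xi_1,\eta_1)$ therefore have the form
$$f(\xi_1,\eta_1)+c_1\theta,\qquad\theta(c_2\xi_1^2+c_3\eta_1^2)+c_4\theta^2,\qquad c_1,\dots,c_4>0 .$$
Put $R=Q-f-c_1$ and $\psi=R^2-c_2\xi_1^2-c_3\eta_1^2-c_4$. Then $\psi$ is orthogonal to $\ell^*_3$, and $E[\psi\ell]=c_2+c_3/12+2c_4>0$.

The map $\Phi_{1,\beta}$ fixes $\xi_1$, adds an affine function of $\xi_1$ to $\eta_1$, and adds a polynomial in $(\xi_1,\eta_1)$ to $R$. Since $E[R\mid\xi_1,\eta_1]=0$ and $E[\eta_1\mid\xi_1]=0$, we get $E[\psi\mathbf s]=0$. Bessel's inequality, applied to $\ell_4^*$ and the orthogonal pair $\ell_3^*,\psi$, gives $\nu_4>\nu_3$. □

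The next theorem turns (2.1) into a lower bound. Take $m=N$, and let $P_{\theta,\beta}$ be the model in which $\sigma\equiv1$, $b\equiv0$ and
$$te_0+Y_te_1+Z_t=\log z_t,\qquad z_t=\Phi_{\sqrt\theta,\beta}S_t .\tag{2.2}$$
Here $S$ is the signature of $(t,W)$ and $Z$ takes values in $\mathfrak h$. There is one covariate for $N=3$, and there are two for $N=4$. Below, $\mathcal N$ is a standard normal variable, and a *loss* is a nonnegative even function that is nondecreasing on $[0,\infty)$.

**Theorem 2.3.** *The models (2.2) satisfy (A1), (A2) and $N_t\equiv N$. For every $\theta_0>0$, every loss $\rho$ and every sequence of estimators $T_n$,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|+|\beta|\le c/\sqrt n}E_{\theta,\beta}\,\rho\big(\sqrt n(T_n-\theta)\big)\ \ge\ E\rho\big(\theta_0\sqrt{2/\nu_N}\,\mathcal N\big).$$

*Proof.* We have $Y=\sqrt\theta W$, and $Z$ is polynomial in iterated integrals, so (A1) and (A2) hold. The coordinates of $z_t$ are polynomials of degree at most $N$ in $(t,Y_t,Z_t)$. The coefficients $z^\alpha_t=z_t\Phi_{\sqrt\theta,\beta}(e_\alpha)$ are linearly independent. Hence $N_t=N$.

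Choose $\beta^*$ with $\ell^*_N=\ell+\langle\beta^*,\mathbf s\rangle$. Let $\delta_\epsilon$ be the automorphism that multiplies weight $r$ by $\epsilon^r$. Define $\beta_n(\theta)$ by
$$\Phi_{\sqrt\theta,\beta_n(\theta)}=\delta_\epsilon\,\Phi_{\sqrt{\theta_0},0}\,\Phi_{\sqrt{\theta/\theta_0},\,(\theta/\theta_0-1)\beta^*}\,\delta_\epsilon^{-1}.$$
All weights in $\mathfrak h$ are at least $3$, so $|\beta_n(\theta)|\le C\epsilon|\theta-\theta_0|$.

The data are equivalent to the increments $\log(z_{t_{i-1}}^{-1}z_{t_i})$. Apply the known map $(\delta_\epsilon\Phi_{\sqrt{\theta_0},0})^{-1}$ to them. Under $P_{\theta,\beta_n(\theta)}$, Brownian scaling shows that the result is a sample of size $n$ from the law of $\Phi_{\sqrt{\theta/\theta_0},(\theta/\theta_0-1)\beta^*}X$. This family does not depend on $n$. It is differentiable in quadratic mean, with information $\nu_N/(2\theta_0^2)$ at $\theta_0$. The claim is now the Hájek-Le Cam local asymptotic minimax theorem [20, Theorem 8.11]. □

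## 3. Limit Distribution of the One-Step and Bayes Estimators

On a short block the observed increments are, approximately, unknown linear combinations of the vectors $\nabla S^\alpha$. At depth $m$ the data therefore reveal the subspaces $\Pi_3,\dots,\Pi_m$, but not the individual vectors that span them. We first show that the subspaces suffice.

Fix $m\ge2$ and put $\mu^r_i=E[X_i^{(r)}\mid\xi_i]$. We define $\widehat X_1,\dots,\widehat X_k$ weight by weight, as functions of $(\xi,\Pi_3,\dots,\Pi_m)$. Start with $\widehat X^{(1)}_i=\xi_ie_1$ and $\widehat X^{(2)}_i=e_0$. Suppose that the parts $\widehat X^{<r}_i$ of weight below $r$ have been defined, where $3\le r\le m$. Put
$$P^r_i=\Big(\log\big(e^{\widehat X^{<r}_1}\cdots e^{\widehat X^{<r}_i}\big)\Big)^{(r)},\qquad\widehat X^{(r)}=\Pi_r\mu^r-(I-\Pi_r)\nabla P^r.\tag{3.1}$$
The projections act on each coordinate of $\mathfrak g_r$ separately.

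**Theorem 3.1.** *If $\psi\in C_c^\infty(\mathcal X)$ and $E[\psi\mathbf s]=0$, then as $k\to\infty$,*
$$\sum_{i=1}^k\psi(\widehat X_i)=\sum_{i=1}^k\psi(X_i)+O_P(1).$$

*Proof.* In this proof, $O(\cdot)$ denotes a bound in every $L^p$ that is uniform in $i\le k$.

*Step 1: a well conditioned basis.* Put $\bar S^\gamma=k^{-|\gamma|/2}S^\gamma$. For $\alpha=\gamma l$ with $l\in\{0,1\}$, put $T^\alpha=k^{-(|\gamma|+1)/2}S^\alpha$. Chen's identity gives
$$\nabla_iT^{\gamma l}=k^{-1/2}\bar S^\gamma_{i-1}\nabla_iw^l+O(1/k).\tag{3.2}$$
Since $E[\nabla_iw^l\,\nabla_iw^{l'}]=1_{\{l=l'\}}$, Burkholder's inequality yields
$$\langle\nabla T^{\gamma l},\nabla T^{\gamma'l'}\rangle=1_{\{l=l'\}}\frac1k\sum_i\bar S^\gamma_{i-1}\bar S^{\gamma'}_{i-1}+O(k^{-1/2}).$$
By scaling, this Gram matrix converges in law to $\big(1_{\{l=l'\}}\int_0^1S^\gamma S^{\gamma'}du\big)$. The limit is positive definite by Lemma 1.2(a). Hence the inverse Gram matrix is $O_P(1)$.

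*Step 2: perturbed signatures.* Let $c=(c^r_\alpha)$, where $c^r_\alpha\in\mathfrak g_r$, $3\le r\le m$ and $1\le|\alpha|\le r$. Put $L=\sum c^r_\alpha T^\alpha$, and define
$$dz=z\circ(e_0du+e_1dw+dL),\qquad z_0=1,\qquad X_i(c)=\log(z_{i-1}^{-1}z_i).$$
These objects are polynomials in $c$, so random values of $c$ may be substituted. We need three properties.

(i) The weight-$r$ coordinates of the driving path belong to $\mathcal S_r$. By (1.3), so do those of $z$ and of $\log z$.

(ii) Let $c^{<r}$ be $c$ with the components of weight at least $r$ set to zero. Counting weights gives
$$X^{(r)}(c)=X^{(r)}(c^{<r})+\sum_\alpha c^r_\alpha\nabla T^\alpha .$$

(iii) Let $\beta^i(c)\in\mathfrak h^2$ have components $\beta^i_l(c)=k^{-1/2}\sum_{r,\gamma}c^r_{\gamma l}\bar S^\gamma_{i-1}$. For each fixed $A$,
$$\sup_{|c|\le A}\big|X_i(c)-\Phi_{1,\beta^i(c)}X_i\big|=O(1/k).\tag{3.3}$$
To see this, use Chen's identity on $[i-1,i]$. It writes $L_u-L_{i-1}$ as $\sum_l\beta^i_l(c)(w^l_u-w^l_{i-1})$ plus a combination of the $S^\gamma_{i-1,u}$. The coefficients of this combination are linear in $c$, are determined at time $i-1$, and are $O(1/k)$. Now $X_i(c)$ is a fixed polynomial in these coefficients, in $\beta^i(c)$, and in the iterated integrals over $[i-1,i]$. It equals $\Phi_{1,\beta^i(c)}X_i$ when the coefficients vanish. This proves (3.3).

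In particular,
$$\sup_{|c|\le A}\sum_i|X_i(c)-X_i|^2=O(1).\tag{3.4}$$

*Step 3: $\widehat X=X(\hat c)$ for some $\hat c=O_P(1)$.* Suppose this is known for weights below $r$. Choose $\hat c^r$ so that
$$\sum_\alpha\hat c^r_\alpha\nabla T^\alpha=-\Pi_r\big(X^{(r)}(\hat c^{<r})-\mu^r\big).\tag{3.5}$$
Elements of weight $r$ are central modulo higher weights. For the path $z$ built from $\hat c^{<r}$, this gives
$$(\log z_i)^{(r)}=P^r_i+\sum_{i'\le i}X^{(r)}_{i'}(\hat c^{<r}).$$
By (i), $I-\Pi_r$ annihilates $\nabla(\log z)^{(r)}$. Hence $(I-\Pi_r)X^{(r)}(\hat c^{<r})=-(I-\Pi_r)\nabla P^r$. Together with (ii) and (3.5), this shows that $X^{(r)}(\hat c)$ is the vector in (3.1).

To bound $\hat c^r$, write
$$X^{(r)}(\hat c^{<r})-\mu^r=\big(X^{(r)}(\hat c^{<r})-X^{(r)}\big)+\big(X^{(r)}-\mu^r\big).$$
The first vector has norm $O_P(1)$ by (3.4). By (3.2), the scalar product of the second with $\nabla T^{\gamma l}$ is
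$$k^{-1/2}\sum_i\bar S^\gamma_{i-1}\nabla_iw^l\,(X^{(r)}_i-\mu^r_i)+O(1).$$
The summands are martingale differences by the definition of $\mu^r$, so this is $O(1)$. Step 1 now gives $\hat c^r=O_P(1)$.

*Step 4: conclusion.* Let $\dot\psi(x)$ be the derivative of $\psi(\Phi_{1,\beta}x)$ in $\beta$ at $0$. By (3.3) and Taylor's formula, uniformly in $|c|\le A$,
$$\sum_i\psi(X_i(c))=\sum_i\psi(X_i)+\sum_i\langle\dot\psi(X_i),\beta^i(c)\rangle+O(1).$$
The middle sum is linear in $c$. Since $E\dot\psi(X)=E[\psi\mathbf s]=0$, its coefficients are martingale sums of order $O(1)$. Substitute $c=\hat c$. □

We next look for functions $F_{k,m}$ of a vector in $\mathbb R^k$ and $m-2$ matrices with the following properties. We abbreviate $\Pi=(\Pi_3,\dots,\Pi_m)$.

(F1) $F_{k,m}$ is even in the vector argument $x$. It and its derivatives of order at most two are continuous, and are bounded by $C_k(1+|x|^2)$ when the matrices have norm at most one.

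(F2) $EF_{k,m}(\xi,\Pi)=0$ and $\big\|F_{k,m}(\xi,\Pi)-\sum_{i\le k}\ell^*_m(X_i)\big\|_2=o(\sqrt k)$.

**Lemma 3.2.** *Functions satisfying (F1) and (F2) exist. Any such functions satisfy*
$$\tfrac12E\big[\xi\cdot\partial_xF_{k,m}(\xi,\Pi)\big]=k\nu_m/2+o(k).\tag{3.6}$$

*Proof.* The space $C_c^\infty$ is dense in $L^2$, and $E[\psi\mathbf s]=0$ consists of finitely many continuous linear constraints. Hence $\ell^*_m$ is an $L^2$ limit of functions $\psi$ as in Theorem 3.1.

For such a $\psi$, the sum $k^{-1/2}\sum(\psi(X_i)-E\psi)$ is bounded in $L^4$ and differs by $o_P(1)$ from a function of $(\xi,\Pi)$. Truncating that function at a large level shows that the $L^2$ distance of the sum from the functions of $(\xi,\Pi)$ tends to zero. The same is then true of $k^{-1/2}\sum\ell^*_m(X_i)$, since the two normalized sums differ by at most $\|\psi-\ell_m^*\|_2$.

The approximating functions may be taken smooth and compactly supported. Both $\Pi$ and $\ell^*_m(X_i)$ are even in $w$, so symmetrizing in $\xi$ does not increase the error. Neither does centering. This gives (F1) and (F2).

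The pair $(\xi,\Pi)$ is a function of $X_1,\dots,X_k$. The map $\Phi_{\sqrt\theta,0}$ multiplies $\xi$ by $\sqrt\theta$ and fixes $\Pi$. The left side of (3.6) is therefore $E[F_{k,m}\sum\ell(X_i)]$, and (3.6) follows from (F2). □

We can now define the estimator. Choose $k=k_n\to\infty$ so slowly that $k+C_k=n^{o(1)}$, where $C_k$ serves for all $m\le N$. Neither $k$ nor the $F_{k,m}$ depend on the model. Let $s_j=jkh$. On the block $[s_j,s_{j+1}]$, let $\mathbf V_j$ be the matrix whose $k$ rows are the increments of $V$. Let $x_j$ be the vector of increments of $Y$ divided by $\epsilon\sigma_{s_j}$.

Put $\Delta_r=\operatorname{diag}(\epsilon^{|\alpha|})_{1\le|\alpha|\le r}$. For a set $J$ of $D_r$ columns, let
$$v_{j,r,J}=\operatorname{vol}(\mathbf V_{j,J})/\det\Delta_r .$$
For $j\ge1$ we make the following choices, the first two from the preceding block.

- $J_{j,r}$ is the first maximizer of $v_{j-1,r,J}$. The maximum is taken to be zero if $V$ has fewer than $D_r$ entries.
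- $m_j$ is the largest $m\in\{2,\dots,N\}$ such that this maximum exceeds $n^{-1/8}$ for all $3\le r\le m$.
- $\widehat\Pi_j=(\widehat\Pi_{j,r})_{3\le r\le m_j}$, where $\widehat\Pi_{j,r}=\Pi(\mathbf V_{j,J_{j,r}})$.

With sums over $1\le j<\lfloor n/k\rfloor$, define
$$H_n(\phi)=\sum_jF_{k,m_j}\big(x_j/\sqrt\phi,\widehat\Pi_j\big),\qquad\mathcal I_n=\frac k2\sum_j\nu_{m_j},\qquad\theta^*_n=\widehat\theta_n\exp\frac{H_n(\widehat\theta_n)}{\mathcal I_n}.\tag{3.7}$$

From now on, $\widetilde O(a_n)$ denotes a variable whose $L^p$ norm is at most $a_nn^{o(1)}$ for every $p$, uniformly in $j$. For each $\delta>0$, such variables are bounded by $a_nn^\delta$ simultaneously for all $j$, with probability tending to one.

On block $j$, the symbols $\xi$, $\mathbf S_r$, $\Pi$ and $X_i$ refer to $w_u=\epsilon^{-1}(W_{s_j+uh}-W_{s_j})$, which is independent of $\mathcal F_{s_j}$. We have $\mathbf S_r=\widetilde O(1)$. By Lemma 1.2(b), the reciprocals of its volume and of its smallest singular value are also $\widetilde O(1)$. Let
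$$G_j=\big\{|\det M^r_{s_j,J_{j,r}}|\ge n^{-1/7}\text{ for all }3\le r\le m_j\big\}\in\mathcal F_{s_j}.$$

**Lemma 3.3.** *Under (A1) and (A2), $P(\bigcap_jG_j)\to1$. Moreover, for each $t\in[0,1]$,*
$$kh\sum_{s_j\le t}\nu_{m_j}\to\int_0^t\nu_{N_s}ds\quad\text{in probability}.$$

*Proof.* By Lemma 1.1, $\mathbf V_{j,J}=\mathbf S_r\Delta_rM^r_{s_j,J}+\epsilon^{r+1}R$ with $R=\widetilde O(1)$. Write this as the product of $[\,\mathbf S_r\Delta_r,\ \epsilon^{r+1}R\,]$ and the matrix obtained by stacking $M^r_{s_j,J}$ on the identity. In the Cauchy-Binet expansion, each term that uses a column of $R$ gains at least one power of $\epsilon$ over $\det\Delta_r$. Therefore
$$v_{j,r,J}=\operatorname{vol}(\mathbf S_r)\,|\det M^r_{t,J}|+\widetilde O(\epsilon)\tag{3.8}$$
for $t=s_j$. Since $\det M^r_{\cdot,J}\in\mathcal A$, the same holds for any deterministic $t\in[s_j,s_{j+2}]$.

Taking $t=s_{j+1}$ in (3.8) proves the first claim. Now fix $t\in(0,1)$, and let $j$ be the index of its block. By (3.8), the indicator of $\{v_{j-1,r,J}>n^{-1/8}\}$ converges in probability to that of $\{\det M^r_{t,J}\ne0\}$. Hence $P(m_j\ne N_t)\to0$. Integration over $t$ proves the second claim. □

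The next theorem is our main result.

**Theorem 3.4.** *Assume (A1) and (A2), and let $\bar\nu=\int_0^1\nu_{N_t}dt$. Then $2\mathcal I_n/n\to\bar\nu$ in probability, and*
$$\sqrt n(\theta^*_n-\theta)\to\theta\sqrt{2/\bar\nu}\;\mathcal N$$
*stably in law, with $\mathcal N$ independent of $\mathcal F$. In particular, $\sqrt{\mathcal I_n}\,(\theta^*_n-\theta)/\theta^*_n$ is asymptotically standard normal.*

*Proof.* The first claim is part of Lemma 3.3. Below, *even* and *odd* refer to the reflection $w\to-w$, with $\mathcal F_{s_j}$-measurable variables held fixed.

Work on $G_j$, and let $3\le r\le m_j$ and $J=J_{j,r}$. Then $(M^r_{s_j,J})^{-1}=\widetilde O(n^{1/7})$. Apply Lemma 1.1 up to weight $r+1$ to get
$$\mathbf V_{j,J}(M^r_{s_j,J})^{-1}\Delta_r^{-1}=\mathbf S_r+\epsilon R_1+\widetilde O(\epsilon^2n^{1/7}),\qquad R_1=\widetilde O(n^{1/7}).$$
The columns of $R_1$ with $|\alpha|<r$ vanish. Those with $|\alpha|=r$ are combinations of the $\nabla S^\gamma$, $|\gamma|=r+1$, with $\mathcal F_{s_j}$-measurable coefficients.

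The reflection therefore sends $(\mathbf S_r,R_1)$ to $(\mathbf S_rD,-R_1D)$, where $D=\operatorname{diag}((-1)^{|\alpha|})$. Since $\Pi(AD)=\Pi(A)$, the matrix $\Pi'_{\mathbf S_r}[R_1]$ is odd. Lemmas 1.3 and 1.1 give
$$\widehat\Pi_{j,r}=\Pi_r+\epsilon\,\Pi'_{\mathbf S_r}[R_1]+\widetilde O(\epsilon^2n^{2/7}),\qquad x_j/\sqrt\theta=\xi+\epsilon R_2+\widetilde O(\epsilon^2),\tag{3.9}$$
where $R_2=\widetilde O(1)$ is even.

At $(\xi,\Pi)$, the derivative of $F_{k,m}$ in the vector argument is odd, and its derivative in the matrix arguments is even. Taylor's formula thus gives, on $G_j$,
$$F_{k,m_j}(x_j/\sqrt\theta,\widehat\Pi_j)=F_{k,m_j}(\xi,\Pi)+\epsilon\Gamma_j+\widetilde O(n^{-5/7}),$$
where $\Gamma_j=\widetilde O(n^{1/7})$ is odd. The variables $\Gamma_j1_{G_j}$ are martingale differences, so $\epsilon\sum\Gamma_j1_{G_j}=\widetilde O(n^{1/7})$. The remainders sum to $\widetilde O(n^{2/7})$.

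By (F2), the variables $F_{k,m_j}(\xi,\Pi)-\sum_i\ell^*_{m_j}(X_i)$ are martingale differences with total variance $o(n)$. Writing $X_{j,i}$ for $X_i$ on block $j$, we obtain
$$H_n(\theta)=\sum_j\sum_{i\le k}\ell^*_{m_j}(X_{j,i})+o_P(\sqrt n).\tag{3.10}$$

The variables $n^{-1/2}\ell^*_{m_j}(X_{j,i})$ are martingale differences for $(\mathcal F_{t_i})$, with the following properties.

- Their conditional variances up to time $t$ have limit $\frac12\int_0^t\nu_{N_s}ds$, by Lemma 3.3.
- The conditional Lindeberg condition holds, since only finitely many square integrable laws occur.
- They are conditionally uncorrelated with the increments of $W$, since $\ell^*_m$ is even.
- They are conditionally uncorrelated with the increments of any bounded martingale orthogonal to $W$, since they are stochastic integrals with respect to $W$.

These are the hypotheses of the stable limit theorem [16, Theorem IX.7.28]. Hence $n^{-1/2}H_n(\theta)\to\sqrt{\bar\nu/2}\,\mathcal N$ stably.

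Finally, expand $H_n$ in the variable $\log\phi$. On $\bigcap G_j$, (3.9) shows that the derivative at $\theta$ is
$$-\tfrac12\sum_j\xi\cdot\partial_xF_{k,m_j}(\xi,\Pi)+\widetilde O(n^{9/14}).$$
Replacing each summand by its conditional mean costs $\widetilde O(\sqrt n)$. By (3.6), the derivative is therefore $-\mathcal I_n+o_P(n)$. By (F1), the second derivative is $\widetilde O(n)$ uniformly near $\theta$. Since $\widehat\theta_n-\theta=O_P(n^{-1/2})$, it follows that
$$\log(\theta^*_n/\theta)=H_n(\theta)/\mathcal I_n+o_P(n^{-1/2}).$$
This completes the proof. □

Up to a constant, the quasi-log-likelihood in [1] equals $-\frac n2(\log\phi+\widehat\theta_n/\phi)$. We replace it by
$$\mathbb H^*_n(\phi)=-\mathcal I_n\big(\log\phi+\theta^*_n/\phi\big).$$
Let $\pi$ be a positive, locally Lipschitz prior density on $(0,\infty)$ with finite mean. Let $\mathcal R^*_n$ be the probability measure with density proportional to $\pi e^{\mathbb H^*_n}$, and let $\widetilde\theta^*_n$ be its mean.

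**Corollary 3.5.** *Under (A1) and (A2),*
$$\big\|\mathcal R^*_n-\mathcal N\big(\theta^*_n,(\theta^*_n)^2/\mathcal I_n\big)\big\|_{TV}=O_P(n^{-1/2}),\qquad\widetilde\theta^*_n-\theta^*_n=O_P(n^{-1}).$$
*Hence Theorem 3.4 also holds for the quasi-Bayes estimator $\widetilde\theta^*_n$, and the quantiles of $\mathcal R^*_n$ are asymptotically exact confidence bounds.*

*Proof.* We may assume that $\theta^*_n\in[\theta/2,2\theta]$. Substitute $\phi=\theta^*_n(1+y/\sqrt{\mathcal I_n})$. The density of $y$ is proportional to
$$\frac{\pi(\phi)}{\pi(\theta^*_n)}\exp\big(-\mathcal I_nf(y/\sqrt{\mathcal I_n})\big),\qquad f(z)=\log(1+z)-\frac z{1+z}.$$
For $|z|\le1/2$ we have $f(z)=z^2/2+O(|z|^3)$ and $f(z)\ge cz^2$. Elsewhere $f\ge c>0$.

For $|y|\le\sqrt{\mathcal I_n}/2$, the displayed function therefore differs from $e^{-y^2/2}$ by at most $C\mathcal I_n^{-1/2}(1+|y|^3)e^{-cy^2}$. The remaining range has exponentially small mass and first moment. Since $\mathcal I_n\ge n/2-k$, both bounds follow by integration. □

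## 4. Estimation from the Process and Its Volatility Alone

We return to the data $(Y_{t_i},\sigma_{t_i})$ of [1], and take $N=3$. Define
$$K_t=\sqrt\theta\,\sigma_t\big(\sigma^{[0,1]}_t-\sigma^{[1,0]}_t\big)+\sigma^{[1]}_t\big(\sqrt\theta\,\sigma^{[0]}_t-b^{[1]}_t\big),\qquad\Lambda=\int_0^11_{\{K_t\ne0\}}dt .$$
In this case the functions in (3.7) can be written down. Let $\bar w_i=(w_{i-1}+w_i)/2$, which is a linear function of $\xi$.

**Lemma 4.1.** *The functions*
$$F_{k,2}=\tfrac12(|\xi|^2-k),\qquad F_{k,3}=\tfrac12|\xi|^2+6|(I-\Pi_3)\bar w|^2-a_k,$$
*where $a_k$ is the centering constant, satisfy (F1) and (F2) with $C_k$ polynomial in $k$.*

*Proof.* Only (F2) for $F_{k,3}$ needs proof. The vector $\bar w+\eta=\nabla\int_0^\cdot w\,du$ is in the range of $\Pi_3$, so
$$|(I-\Pi_3)\bar w|^2=|\eta|^2-|\Pi_3\eta|^2 .$$
By Proposition 2.2, it suffices to bound $|\Pi_3\eta|$ in $L^4$ uniformly for large $k$.

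Let $P$ be the projection on the orthogonal complement of the increments of $u,w,w^2,w^3,uw$. It depends on $\xi$ only. With $v=P(\bar w+\eta)$,
$$|\Pi_3\eta|^2=|(I-P)\eta|^2+\langle\eta,v\rangle^2/|v|^2 .$$
The first term has the law of $\chi^2_5/12$. Also $\langle\eta,P\bar w\rangle=G|P\bar w|$ with $G\sim\mathcal N(0,1/12)$, and $|P\bar w|\le|v|+|\eta|$. Hence
$$|\langle\eta,v\rangle|/|v|\le|G|(1+|\eta|/|v|)+|\eta|^2/|v| .$$

It remains to bound $k/|v|$ in $L^8$. Fix a large $k_0$ and put $q=\lfloor k/k_0\rfloor$. Summing the coordinates over $k_0$ consecutive groups of length $q$ is a linear map of norm $\sqrt q$. It turns increments on the unit grid into increments on the grid of mesh $q$. By Brownian scaling, $|v|\ge q^{-1/2}q^{3/2}|v'|$, where $v'$ has the law of $v$ for block length $k_0$. By Lemma 1.2(b), $1/|v'|\in L^8$ if $k_0$ is large enough. □

Thus the correction is a residual sum of squares. It comes from regressing the midpoints of $Y$ on the increments of six monomials in $(t,Y,\sigma)$.

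**Theorem 4.2.** *(a) Assume (A1) and (A2). Use the functions of Lemma 4.1, with $k=\lfloor\log n\rfloor$. Then $\sqrt n(\theta^*_n-\theta)$ and $\sqrt n(\widetilde\theta^*_n-\theta)$ converge stably to $\theta\sqrt{2/(1+\Lambda)}\,\mathcal N$.*

*(b) For each $\lambda\in[0,1]$ there are models $P_\theta$, $\theta>0$, satisfying (A1), (A2) and $\Lambda=\lambda$, such that for all $\theta_0>0$, all losses $\rho$ and all estimators $T_n$,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le c/\sqrt n}E_\theta\,\rho\big(\sqrt n(T_n-\theta)\big)\ge E\rho\big(\theta_0\sqrt{2/(1+\lambda)}\,\mathcal N\big).$$

*Proof.* (a) The space $\mathcal S_3$ has basis $u,w,w^2,w^3,uw,\int w\,du$. The column space of $M^3_t$ corresponds to the expansions, up to weight three, of polynomials in the increments of $(t,Y,\sigma)$. Time and the monomials of degree at least two span $u,w^2,w^3,uw$. Modulo these, the expansion of $U\in\{Y,\sigma\}$ is
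$$U^{[1]}w+\big(U^{[0,1]}-U^{[1,0]}\big)\int w\,du .$$
We have $Y^{[1]}=\sqrt\theta\sigma$, $Y^{[0,1]}=b^{[1]}$ and $Y^{[1,0]}=\sqrt\theta\sigma^{[0]}$. The determinant of the two expansions is therefore $K_t$. Hence $N_t=3$ exactly when $K_t\ne0$, and $\bar\nu=1+\Lambda$. Apply Theorem 3.4 and Corollary 3.5.

(b) Choose a smooth function $g$ that is positive on $[0,\lambda)$ and zero on $[\lambda,1]$. With $B=\sqrt\theta W$, put
$$\sigma_t=e^{B_t},\qquad Y_t=e^{B_t}+g(t)\int_0^tB_s\,ds .$$
Then (1.1), (A1) and (A2) hold, with $b=\theta\sigma/2+gB+g'\int_0^\cdot B\,ds$. Direct computation gives $K_t=-\theta\sigma_tg(t)$, so $\Lambda=\lambda$.

The data are determined by the $n$ increments of $B$ and the areas of its first $\lfloor n\lambda\rfloor$ bridges, through a map that does not involve $\theta$. After normalization these are $n+\lfloor n\lambda\rfloor$ independent $\mathcal N(0,\theta)$ variables. Apply the local asymptotic minimax theorem to this sample. □

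For example, if $b=0$ and $d\sigma_t=\mu\sigma_tdt+\gamma\sigma_tdW_t$ with $\sigma_0=1$, then $K_t=\sqrt\theta\,\mu\gamma\sigma_t^2$. When $\mu\gamma\ne0$, the asymptotic variance is $\theta^2$, half that of $\widehat\theta_n$.

## Remarks

(1) The common Brownian motion is essential. If $b=0$, $\sigma$ is independent of $W$ with a law not involving $\theta$, and there are no other covariates, then $\widehat\theta_n$ is the exact maximum likelihood estimator and $2\theta^2$ is optimal.

(2) Theorem 3.4 holds in every model satisfying (A1) and (A2), while the lower bounds are proved on explicit submodels. They show that no better variance can be guaranteed for a given constant depth, or for a given value of $\Lambda$. A particular model of depth $m$ may reveal some integrals of higher weight, and we have not determined the bound in that case.

(3) For $m\ge4$ we have no closed form for $\nu_m$, and the functions $F_{k,m}$ come from an approximation argument. The value of $\nu_4$ and the order of growth of $\nu_m$ remain open.

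(4) We have not obtained a Berry-Esseen bound for $\theta^*_n$.
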